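# Relaxation methods for linear inequalities with bounded iterates and inexact row selection are not polynomial in the dimension and bit length

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods that receive one violated inequality at each iterate and move against an arbitrary nonnegative combination of the normals received so far. Memory, computation and randomization are unrestricted. The inequality supplied is either the first violated one or one whose residual is largest up to a relative error $\delta>0$. We prove that, in the worst case, every such method whose iterates have norm at most $\Lambda$ needs $\Omega(\varepsilon^{-2})$ iterations to reach accuracy $\varepsilon$, already in dimension $O(\delta^{-4}\log^6(1/\varepsilon)\log\Lambda)$. This matches the classical upper bound. Under inexact selection the result covers all Fejér monotone methods. If exponentially large iterates are allowed, integer systems with interior solutions can be solved in a number of iterations polynomial in the dimension and the bit length of the coefficients.

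**Keywords:** system of linear inequalities, relaxation method, Fejér monotonicity, oracle complexity, lower bound

## 1. Introduction

We are concerned with the system

$$\langle a_i,x\rangle\le b_i,\qquad i=1,\dots,m,\quad x\in R^n, \tag{1}$$

its solution set $X$, and its largest residual $f(x)=\max_i(\langle a_i,x\rangle-b_i)$. The number $m$ may be huge, so a method sees the system only through violated rows supplied at its iterates.

Evtushenko, Szkatuła and Tretyakov (2021) solve (1) by a local polynomial procedure, preceded by a gradient phase. For a consistent system this phase is Fejér monotone:

$$\|x_{k+1}-y\|\le\|x_k-y\|\quad\text{for all } y\in X. \tag{2}$$

They set accelerated methods aside because these do not guarantee (2). This raises the question of whether slow convergence is a defect of particular monotone schemes or is forced by (2) itself. We answer it for methods that access (1) by rows, when the most violated row is located only approximately.

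Suppose that $X$ contains a ball of radius $\varepsilon$ whose centre is within unit distance of the starting point. The ellipsoid method then needs $O(n^2\log(1/\varepsilon))$ violated rows, however they are selected (Grötschel, Lovász and Schrijver, 1988). The relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954) has a bound of order $\varepsilon^{-2}$ for accuracy $\varepsilon$. Goffin (1982) and Telgen (1982) showed that it is not polynomial.

Their examples concern particular step rules. One may also use momentum, form surrogate constraints (Yang and Murty, 1992), or project onto all stored rows (Devanathan and Boyd, 2024). The polynomial relatives of the method, due to Betke (2004), Dunagan and Vempala (2008) and Chubanov (2015), rescale the space.

Two kinds of general lower bounds are known. The bound $\Omega(\varepsilon^{-2})$ of Nemirovski and Yudin (1983) uses dimension of order $\varepsilon^{-2}$, so it does not exclude polynomial methods. The bounds of Blanchard (2024) hold at much higher accuracy, but they restrict memory.

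Our main result is a bound of $\varepsilon^{-2}/256$ iterations **in dimension polylogarithmic in $1/\varepsilon$, with no restriction on memory**. It holds for every relaxation method with bounded iterates, if the row supplied is the first violated one or is only nearly the most violated one. For a fixed selection tolerance it has the following consequences.

- Every method satisfying (2) needs $2^{\Omega(n^{1/6})}$ iterations on some system with $O(n)$-bit coefficients.
- Allowing iterates as large as $2^{n^{1-c}}$, for a fixed $c>0$, does not make a relaxation method polynomial. Neither does damping the old steps by a total factor of that size.

We also show that some bound on the iterates must be assumed.

The construction compresses the Haar basis, level by level, using nearly orthogonal sign vectors. Hiding random vectors from an algorithm is a standard device (Nemirovski, 1994), and our guard rows play a role similar to the wall function of Bubeck et al. (2019). The new ingredient is a clock driven by the method's own multipliers. It keeps the compression errors small for every choice of steps.

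Section 2 defines the class of methods, Section 3 constructs the difficult system, and Section 4 proves the lower bound. Section 5 discusses the assumptions and gives the polynomial method with large iterates. Logarithms are to base 2.

## 2. Definitions and preliminary results

At a point $x_k\notin X$, a *control* supplies a violated row $(a_{i_k},b_{i_k})$. Its choice may depend on the run so far. The *least-index control* supplies the first violated row. A control is *$\delta$-maximal* if

$$\langle a_{i_k},x_k\rangle-b_{i_k}\ge(1-\delta)f(x_k).$$

A method may know numerical parameters such as $n$ and $\varepsilon$, but it has no other access to the rows and is not told $m$.

A *relaxation method* makes steps

$$x_{k+1}=x_0+\beta_k(x_k-x_0)-\sum_{l=0}^k\lambda_{kl}\,a_{i_l},\qquad \lambda_{kl}\ge0,\quad 0<\beta_k\le1. \tag{3}$$

The coefficients are arbitrary, possibly random, functions of the rows received. We put $\pi_k=\beta_0\cdots\beta_{k-1}$ and $\pi_0=1$, and call the method *undamped* if all $\beta_k=1$.

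Undamped methods include over-relaxation, the perceptron, nonnegative momentum, and projection onto any set of received rows or surrogates of them. Damping adds anchored iterations and dual averaging.

A method is *quasi-monotone with constant $E$* if every run, on every consistent system and with every $\delta$-maximal control, satisfies

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+c_k\quad(y\in X),\qquad \sum_k c_k\le E\cdot\operatorname{dist}(x_0,X)^2, \tag{4}$$

with $c_k\ge0$ independent of $y$. This is a quantitative form of the quasi-Fejér property (Combettes, 2001). The case $E=0$ is (2).

**Lemma 1** *Under a $\delta$-maximal control, every step of a quasi-monotone method on a consistent system has the form (3) with $\beta_k=1$.*

Proof. Fix a run and an index $k$, and keep only the rows $i_0,\dots,i_k$. The answers given so far are also $\delta$-maximal for this subsystem, and the method makes the same step on it.

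Let $y$ solve the subsystem, and let $\langle a_{i_l},w\rangle\le0$ for all $l\le k$. Apply (4) to the solutions $y+\tau w$ and let $\tau\to\infty$. This gives $\langle x_{k+1}-x_k,w\rangle\ge0$. By the Farkas lemma, $x_k-x_{k+1}$ is a nonnegative combination of the $a_{i_l}$. ■

For comparison, we recall the upper bounds of Novikoff (1962) and Agmon (1954).

**Theorem 1** *Let $\|a_i\|\le1$, and let $X$ contain the ball of radius $\varepsilon$ about a point $y$ with $\|x_0-y\|\le1$.*

*(i) For any control, the steps $x_{k+1}=x_k-\varepsilon a_{i_k}/\|a_{i_k}\|$ reach $X$ within $\varepsilon^{-2}$ iterations and keep $\|x_k-y\|\le1$.*

*(ii) For a $\delta$-maximal control, projection onto the supplied row satisfies (2) and reaches $f\le\varepsilon$ within $(1-\delta)^{-2}\varepsilon^{-2}$ iterations.*

Proof. A violated row satisfies $\langle a_i,x_k-y\rangle>\varepsilon\|a_i\|$, so each step in (i) lowers $\|x_k-y\|^2$ by at least $\varepsilon^2$. A projection lowers the squared distance to every solution by at least the squared step length. In (ii) that length exceeds $(1-\delta)\varepsilon$ as long as $f(x_k)>\varepsilon$. ■

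## 3. A system with a special tree structure

Let $\varepsilon\le1/16$ and $\Gamma\ge1$ be powers of two, and let $0<\delta<1$ and $\Lambda\ge2$. Define integers $D,T,J$ by

$$2^{D+1}=(8\varepsilon)^{-2},\qquad T=2^{D-1}=\frac1{256\,\varepsilon^2},\qquad J=\lfloor\log(\Lambda\Gamma)\rfloor+1.$$

Let $\eta$ be the largest power of two not exceeding $\delta/(112(D+1))$. Let $p$ be the smallest power of two not less than $40D\eta^{-4}$.

**Variables.** There are scalar variables $t_0,\dots,t_J$, with coordinate vectors $e_0,\dots,e_J$. For each *stage* $j=1,\dots,J$ and each $d=0,\dots,D$ there is also a block $(j,d)$ of $p$ variables. The total number of variables is

$$J+1+J(D+1)p=O\big(\delta^{-4}\log^6(1/\varepsilon)\log(\Lambda\Gamma)\big). \tag{5}$$

The starting point is $x_0=e_0$. For stage $j$ put

$$s_j=2^{j-1},\qquad \alpha_d^2=2^{d+1}\quad(d<D),\qquad \alpha_D=\frac{s_j}{8\varepsilon}.$$

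The dependence of $\alpha_D$ on $j$ is suppressed. Note that $\alpha_d\le\alpha_D$ and $\alpha_D\ge2$.

**Random vectors.** A *node* of depth $d\le D$ is an interval $[i2^{-d},(i+1)2^{-d})\subset[0,1)$ with $i$ an integer. Nodes of depth $D$ are *leaves*.

For each stage $j$ and each node $\nu$ of depth $d$, choose independently a vector $u_{j,\nu}$ of length $\alpha_d$ in block $(j,d)$. Its first $p$ or first $p/2$ entries have equal magnitude and independent random signs, and its other entries vanish. Of the two options we take the one that makes the magnitude a power of two. For a fixed vector $z$ in the block, Hoeffding's inequality gives

$$\Pr\big(|\langle u_{j,\nu},z\rangle|>\eta^2\alpha_d\|z\|\big)\le2e^{-\eta^4p/4}\le2e^{-10D}. \tag{6}$$

**Main rows.** For a leaf $\omega$, let $\omega|d$ be the node of depth $d$ containing it. For $d<D$, let $\sigma_d(\omega)$ be $+1$ if $\omega$ lies in the left half of $\omega|d$, and $-1$ otherwise. Put

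$$g_{j,\omega}=e_{j-1}-e_j+\sum_{d<D}\sigma_d(\omega)\,u_{j,\omega|d}+u_{j,\omega}.$$

Then $\|g_{j,\omega}\|^2=2^{D+1}+\alpha_D^2\in[\alpha_D^2,2\alpha_D^2]$. The corresponding row is $a_{j,\omega}=g_{j,\omega}/(2\alpha_D)$.

If the smallest node containing two distinct leaves $\omega,\omega'$ has depth $d^*$, then

$$2+\sum_{d\le d^*}\sigma_d(\omega)\sigma_d(\omega')\alpha_d^2=2+\sum_{d<d^*}2^{d+1}-2^{d^*+1}=0. \tag{7}$$

So the main rows of a stage would be orthogonal if the vectors $u_{j,\nu}$ were.

**Guard rows.** In block $(j,d)$, take the cubic grid whose mesh is the largest power of two not exceeding $\eta\alpha_d/(2\sqrt p)$. Let $W_{j,d}$ be the set of grid points of norm at most $\eta\alpha_d$. Rounding $\eta\alpha_dz/\|z\|$ toward zero shows that

$$\max_{w\in W_{j,d}}\langle w,z\rangle\ge\tfrac12\eta\alpha_d\|z\| \tag{8}$$

for every $z$ in the block. For each $d$ and each $w\in W_{j,d}$, form the vector

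$$g=w-e_{j-1}-e_j,\qquad \|g\|^2\le2+\eta^2\alpha_D^2\le\alpha_D^2.$$

The corresponding row is $g$ multiplied by a power of two that brings its norm into $[1/2,1]$.

**The system.** All right-hand sides equal $\varepsilon/\Gamma$. The rows are listed stage by stage. Within a stage the guards come first, followed by the main rows from left to right.

All rows have norm in $[1/2,1]$, so $X$ contains the ball of radius $\varepsilon/\Gamma$ about the origin. All coefficients are binary fractions with $O(\log(\Lambda\Gamma/(\varepsilon\delta)))$ digits. We call the vectors $g$ the *unscaled rows*. Every unscaled row of stage $j$ has coefficient $-1$ at $e_j$.

## 4. The lower bound for relaxation methods

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/16$ and $\Gamma\ge1$ be powers of two, let $0<\delta<1$ and $\Lambda\ge2$, and let*

$$n\ge C\delta^{-4}\log^6(1/\varepsilon)\log(\Lambda\Gamma).$$

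*For every relaxation method started at the first coordinate vector, there exist a system (1) and a $\delta$-maximal control such that:*

*(i) $1/2\le\|a_i\|\le1$ and $b_i=\varepsilon/\Gamma$ for all $i$, and all coefficients are binary fractions with $O(\log(\Lambda\Gamma/(\varepsilon\delta)))$ digits;*

*(ii) with probability at least $1-\varepsilon$ over the random choices of the method, for all $k<1/(256\varepsilon^2)$,*

$$\max_{l\le k}\|x_l\|\le\Lambda\quad\text{and}\quad\pi_k\ge1/\Gamma\qquad\Longrightarrow\qquad f(x_k)\ge2\varepsilon/\Gamma.$$

*The same statement holds for the least-index control, for which one may take $\delta=1/2$.*

For an undamped method one takes $\Gamma=1$. The bound then matches Theorem 1(i) up to the factor 256.

We use the system of Section 3, adding unused variables if necessary. The proof first analyses an auxiliary run, in which only an initial part of the list is available. It then shows that this run is a true one.

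Fix the random choices of the method, and write $z_k=x_k/\pi_k$. The auxiliary run starts in stage $j=1$, with $I_{-1}=\varnothing$.

**Auxiliary run, iteration $k$**

**Checking Step:** Terminate if $k=T$, or $\|x_k\|>\Lambda$, or $\pi_k<1/\Gamma$.

**Clock Step:** If $t_j(z_k)\ge2s_j$, increase $j$ by one. Put

$$\theta_k=\frac{t_j(z_k)}{4s_j}+k\,2^{-D}. \tag{9}$$

Let $\omega_k$ be the leaf containing $\theta_k$. Let $I_k$ consist of all rows up to and including $a_{j,\omega_k}$.

**Selection Step:** Supply a most violated row of $I_k$. In the least-index version, supply the first violated row of $I_k$. Terminate if no row of $I_k$ is violated.

We check inductively that the run is well defined. By (3),

$$z_k=e_0/\pi_k-\sum_g\mu_g(k)\,g, \tag{10}$$

where $g$ ranges over the unscaled rows of $I_{k-1}$, and the multipliers $\mu_g(k)\ge0$ are nondecreasing in $k$. Hence, as long as no later stage has been used, $t_j(z_k)$ is the total multiplier of the rows of stage $j$.

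This total is zero when the stage begins. After the Clock Step we therefore have $0\le t_j(z_k)<2s_j$, and so $\theta_k\in[0,1)$. Within a stage, $\theta_k$ grows by at least $2^{-D}$ per iteration. Thus $\omega_k$ moves strictly to the right, and the sets $I_k$ increase. Finally, $j$ never exceeds $J$, because $\|z_k\|\le\Lambda\Gamma<2s_J$.

Call $u_{j,\nu}$ *fresh at iteration $k$* if it is used in the definition of no row of $I_{k-1}$. Write $z^d$ for the component of $z$ in block $(j,d)$ of the current stage.

**Lemma 2** *With probability at least $1-\varepsilon$ over the system, both of the following hold.*

*(a) In each stage $j\le T$, distinct nodes of the same depth $d$ satisfy $|\langle u_{j,\nu},u_{j,\nu'}\rangle|\le\eta^2\alpha_d^2$.*

*(b) At each iteration $k$ that reaches the Selection Step, every fresh vector of the current stage satisfies $|\langle u_{j,\nu},z_k\rangle|\le\eta^2\alpha_d\|z_k^d\|$, where $d$ is the depth of $\nu$.*

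Proof. Reveal each random vector only when a row using it first enters one of the sets $I_k$. Then $z_k$ and the current stage are determined by the vectors already revealed. Conditionally on these, the fresh vectors have their original distribution.

So (6) applies to each of the at most $2^{2D}$ conditions in (b). It also applies to each of the at most $2^{3D}$ conditions in (a). The probability of any failure is at most

$$2^{3D+2}e^{-10D}\le2^{-(D+7)/2}=\varepsilon.\qquad ■$$

Assume from now on that (a) and (b) hold. Fix an iteration $k$ that reaches the Selection Step, and let $j$ be its stage. Then $j\le k+1\le T$. We drop the index $j$ from $s_j$, $u_{j,\nu}$, $g_{j,\omega}$ and $a_{j,\omega}$, and write $\mu_\omega$ for the multiplier of $g_\omega$ in (10).

Let $H=1/\pi_k$ if $j=1$. Otherwise let $H$ be the current total multiplier of stage $j-1$. In both cases $H\ge s$, by the rule for changing stages. The guards of stage $j$ are orthogonal to $e_{j-1}-e_j$, so

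$$t_{j-1}(z_k)-t_j(z_k)=H-2\sum_{\omega'}\mu_{\omega'}. \tag{11}$$

The next lemma shows that the multipliers placed on earlier leaves cancel in all the remaining main rows.

**Lemma 3** *If $\omega$ equals $\omega_k$ or lies to its right, then*

$$|\langle g_\omega,z_k\rangle-H|\le16\eta Ds+\eta^2\sum_{d=0}^D\alpha_d\|z_k^d\|. \tag{12}$$

Proof. Let $d<D$ and $\nu=\omega|d$. We claim that

$$\Big|\langle u_\nu,z_k\rangle+\alpha_d^2\sum_{\omega'\subset\nu}\sigma_d(\omega')\mu_{\omega'}\Big|\le16\eta s+\eta^2\alpha_d\|z_k^d\|. \tag{13}$$

If $u_\nu$ is fresh, the sum vanishes and (13) follows from (b).

Otherwise $\nu$ contains $\omega$ and also a leaf to the left of $\omega_k$. Hence it contains $\omega_k$. Let $l\le k$ be the first iteration of this stage with $\theta_l\in\nu$. Then $u_\nu$ is fresh at iteration $l$, and all leaves inside $\nu$ have multiplier zero at that time.

Let $M=t_j(z_k)-t_j(z_l)$ be the total multiplier added to the stage since then. Both $\theta_l$ and $\theta_k$ lie in $\nu$, so (9) gives

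$$M\le4s\,2^{-d},\qquad\text{that is,}\qquad\alpha_d^2M\le8s. \tag{14}$$

Only rows of stage $j$ affect block $(j,d)$, and their unscaled components in it have norm at most $\alpha_d$. Applying (b) at iteration $l$, we obtain

$$|\langle u_\nu,z_l\rangle|\le\eta^2\alpha_d\|z_l^d\|\le\eta^2\alpha_d\|z_k^d\|+\eta^2\alpha_d^2M.$$

Now consider $\langle u_\nu,z_k-z_l\rangle$. The leaves inside $\nu$ contribute exactly $-\alpha_d^2\sum_{\omega'\subset\nu}\sigma_d(\omega')\mu_{\omega'}$. Every other unscaled row $g$ of the stage satisfies $|\langle u_\nu,g\rangle|\le\eta\alpha_d^2$. For main rows this follows from (a), and for guards from $\|w\|\le\eta\alpha_d$. These rows therefore contribute at most $\eta\alpha_d^2M$ in absolute value. Together with (14), this proves (13).

The vector $u_\omega$ is fresh, so $|\langle u_\omega,z_k\rangle|\le\eta^2\alpha_D\|z_k^D\|$. Combining this with (11) and (13), we see that $\langle g_\omega,z_k\rangle$ differs from

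$$H-\sum_{\omega'}\mu_{\omega'}\Big(2+\sum_{d<D:\ \omega'\subset\omega|d}\sigma_d(\omega)\sigma_d(\omega')\alpha_d^2\Big)$$

by at most the right-hand side of (12). Since $\mu_\omega=0$, only leaves $\omega'\ne\omega$ occur in this expression. For each of them the bracket vanishes by (7). ■

The guards now absorb the last term of (12).

**Lemma 4** *The largest residual at $x_k$ among the rows of $I_k$ is at least $2\varepsilon/\Gamma$, and at least $(1-\delta)f(x_k)$.*

Proof. Put

$$F=\max_{a\in I_k}\langle a,z_k\rangle,\qquad h=\frac{H}{2\alpha_D}\ge4\varepsilon,\qquad Z=\max\{F,h\}.$$

All guards of stage $j$ belong to $I_k$. Each unscaled guard $g$ therefore satisfies $\langle g,z_k\rangle\le2\|g\|Z\le2\alpha_DZ$. By (11),

$$t_{j-1}(z_k)+t_j(z_k)\le H+4s\le5H.$$

Using (8), we get

$$\tfrac12\eta\alpha_d\|z_k^d\|\le5H+2\alpha_DZ\le12\alpha_DZ,\qquad d=0,\dots,D.$$

Insert this into (12) and divide by $2\alpha_D$. With $\gamma=\delta/4$, every leaf $\omega$ from $\omega_k$ onward satisfies

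$$|\langle a_\omega,z_k\rangle-h|\le16\eta Dh+12\eta(D+1)Z\le28\eta(D+1)Z\le\gamma Z. \tag{15}$$

Taking $\omega=\omega_k$ gives $F\ge h-\gamma Z$, and hence $F\ge(1-\gamma)Z$.

We next bound $\langle a,z_k\rangle$ for the rows outside $I_k$. All variables introduced by later stages vanish at $z_k$. Therefore:

- the remaining main rows of stage $j$ give at most $(1+\gamma)Z$, by (15);
- the main rows of stage $j+1$ give $4\varepsilon\,t_j(z_k)/(2s)<4\varepsilon\le Z$;
- all other later rows give at most $0$.

Thus the maximum $F'$ of $\langle a,z_k\rangle$ over the whole system satisfies $F\le F'\le(1+\gamma)Z$.

The residual of a row $a$ at $x_k$ is $\pi_k(\langle a,z_k\rangle-\varepsilon')$, where $\varepsilon'=\varepsilon/(\Gamma\pi_k)\le\varepsilon\le Z/4$. We have

$$F-\varepsilon'\ge Z/2\ge2\varepsilon,\qquad F'-F\le2\gamma Z\le\delta(F'-\varepsilon').$$

Multiplying by $\pi_k\ge1/\Gamma$ gives both assertions. ■

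Proof of Theorem 2. Define a control on the whole system as follows. It supplies the most violated row of $I_k$ whenever that choice is defined and $\delta$-maximal. Otherwise it supplies a most violated row of the whole system. This control is always $\delta$-maximal.

On the event of Lemma 2, Lemma 4 shows that the auxiliary run can terminate only in the Checking Step. Until then it coincides with the run under this control, and $f(x_k)\ge2\varepsilon/\Gamma$.

In the least-index version, $I_k$ is an initial part of the list that contains a violated row. Its first violated row is therefore the first violated row of the system, and the two runs again coincide.

For each fixed outcome of the method's random choices, the implication in (ii) thus holds with probability at least $1-\varepsilon$ over the system. By averaging, there is one system for which it holds with probability at least $1-\varepsilon$ over the method's choices. The bound on the dimension is (5), and (i) was verified in Section 3. ■

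**Corollary 1** *Let $\varepsilon\le1/16$ be a power of two, let $0<\delta<1$, and let $n\ge C\delta^{-4}\log^6(1/\varepsilon)\log(2+E)$. For every quasi-monotone method with constant $E$ there are a system, a starting point and a $\delta$-maximal control satisfying the assumptions of Theorem 1 such that, with probability at least $1-\varepsilon$,*

$$f(x_k)\ge2\varepsilon\qquad\text{for all }k<1/(256\varepsilon^2).$$

*For fixed $\delta$ and in these dimensions, Agmon's projection method is therefore optimal among all monotone methods, up to a constant factor.*

Proof. By Lemma 1, the method agrees on all such runs with an undamped relaxation method. In the systems of Theorem 2 the origin is a solution, so (4) gives $\|x_k\|^2\le1+E$. Apply Theorem 2 with $\Gamma=1$ and $\Lambda=2+E$, and compare with Theorem 1(ii). ■

**Corollary 2** *Fix $\delta,c\in(0,1)$. Consider systems with $O(n)$-bit coefficients and $\operatorname{int}X\ne\varnothing$, and start at the first coordinate vector.*

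*(i) Under $\delta$-maximal controls, every monotone method needs $2^{\Omega(n^{1/6})}$ iterations in the worst case to reach $f\le2^{-n}$.*

*(ii) Under $\delta$-maximal controls or the least-index control, every relaxation method that keeps $\|x_k\|$ and $1/\pi_k$ below $2^{n^{1-c}}$ needs $2^{\Omega(n^{c/6})}$ iterations in the worst case to reach $f\le2^{-n}$.*

Proof. For (i), apply Corollary 1 with $\log(1/\varepsilon)$ a small multiple of $n^{1/6}$. For (ii), apply Theorem 2 with $\Lambda=\Gamma=2^{\lceil n^{1-c}\rceil}$ and $\log(1/\varepsilon)$ a small multiple of $n^{c/6}$. In both cases the residual bound exceeds $2^{-n}$ for large $n$. ■

## 5. Concluding remarks and appendix

The lower bounds concern the dependence on $n$ and on the accuracy or bit length, which is the sense in which the ellipsoid method is polynomial. They are not superpolynomial in $m$, and cannot be: projecting onto all received rows terminates within $m$ iterations. They do not apply to methods that read the whole matrix, such as the gradient phase of Evtushenko et al. (2021) itself.

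The tolerance $\delta>0$ is used essentially in Lemma 4. It may tend to zero, and the bound for monotone methods remains superpolynomial for $\delta=n^{-1/5}$, for example. We make no claim about a control that always supplies an exactly most violated row.

It remains to show that the bound on the iterates cannot be removed from Corollary 2(ii). The following theorem counts iterations only. It does not address the cost of computing a step.

**Theorem 3** *Let (1) have integer coefficients of absolute value at most $2^\ell$, where $\ell$ is known. Let $\operatorname{int}X\ne\varnothing$ and $\|x_0\|\le2^\ell$. There is an undamped relaxation method that, under any control, reaches $X$ in $\operatorname{poly}(n,\ell)$ iterations and keeps $\|x_k\|\le2^{\operatorname{poly}(n,\ell)}$.*

Proof. Let $P$ be the polyhedron defined by any subset of the rows. Let $K$ be its recession cone, $V=\operatorname{span}K$ and $r=\dim V$. Let $Q$ be the orthogonal projection of $P$ onto $V^\perp$.

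The standard size estimates for rational polyhedra (Schrijver, 1986, Chapter 10) give a number $S=2^{\operatorname{poly}(n,\ell)}$, independent of $P$, with three properties:

- $P$ is the sum of $K$ and a polytope lying in the ball of radius $S$ about the origin;
- $P$ contains a ball of radius $1/S$;
- $K$ contains a unit ball of $V$ about a point $v$ with $\|v\|\le S$.

Define

$$\Phi(P)=\operatorname{vol}_{n-r}(Q)\int_Ke^{-\|y\|^2/2}\,dy,$$

where the integral is taken in $V$ and zero-dimensional volumes equal 1. The three properties imply that both factors lie between $2^{-\operatorname{poly}(n,\ell)}$ and $2^{\operatorname{poly}(n,\ell)}$.

*The step.* Let $P_k$ be defined by the rows $i_0,\dots,i_k$. Put $\rho_k=C_0n(S^2+\|x_k\|)$, with a large absolute constant $C_0$. Let $x_{k+1}$ be the centroid of $P_k$ for the weight

$$\psi_k(y)=\exp\big(-\|y-x_k\|^2/(2\rho_k^2)\big).$$

Since $(y-x_k)\psi_k=-\rho_k^2\nabla\psi_k$, the divergence theorem expresses $x_k-x_{k+1}$ as a nonnegative combination of the outer normals of $P_k$. So the step has the form (3) with $\beta_k=1$.

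*The weight of a polyhedron.* Each fibre of $P$ over a point of $Q$ contains a translate of $K$ by a vector of norm at most $S$. It is also contained in $K-Sv$.

Shifting the centre of the standard Gaussian weight on $K$ by a vector $q\in V$ multiplies its integral by the mean of $\exp(\langle q,Y\rangle-\|q\|^2/2)$, where $Y$ is a standard normal vector conditioned on $K$. Since $K$ is a cone, $\|Y\|$ has the $\chi_r$ distribution. This factor therefore tends to 1 uniformly as $n\|q\|\to0$.

Rescale by $\rho_k$ and integrate over $Q$. For $C_0$ large enough we obtain, for every $P$ as above,

$$0.9\,\rho_k^r\,\Phi(P)\le\int_P\psi_k\le1.1\,\rho_k^r\,\Phi(P). \tag{16}$$

*Progress.* For a log-concave distribution, every halfspace containing the centroid has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). A row violated at $x_{k+1}$ thus removes at least this fraction of the $\psi_k$-weight of $P_k$.

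By (16), either $r$ decreases, or

$$\Phi(P_{k+1})\le\frac{1.1}{0.9}\Big(1-\frac1e\Big)\Phi(P_k)<0.8\,\Phi(P_k).$$

The first alternative occurs at most $n$ times. The bounds on $\Phi$ then give a polynomial number of iterations.

*Size of the iterates.* Since $P_k\subset Q+V$, the integral of $\|y\|\psi_k$ over $P_k$ is at most $2^{\operatorname{poly}(n,\ell)}\operatorname{vol}_{n-r}(Q)\rho_k^{r+1}$. Dividing by the lower bound in (16) gives $\|x_{k+1}\|\le2^{\operatorname{poly}(n,\ell)}\rho_k$. Over polynomially many iterations, the norms therefore stay below $2^{\operatorname{poly}(n,\ell)}$. ■
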